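\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Sharp Two-Sample Rates for Gaussian-Smoothed Wasserstein Costs with Finite Moments}
\author{Claude}
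\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian smoothing gives empirical optimal transport a parametric rate for light-tailed laws, but dimension matters again when tails are heavy. We study estimation of \(T_p^{(\sigma)}(\mu,\nu)=W_p(\mu*\gamma_\sigma,\nu*\gamma_\sigma)^p\) from samples of sizes \(m,n\), when \(\mu,\nu\) are laws on \(\R^d\) with bounded moments of orders \(q,r>p\). For all \(p,d\ge1\) we find an explicit exponent \(\alpha\) such that the worst-case mean error of the plug-in estimator has order \(m^{-\alpha(q,r)}+n^{-\alpha(r,q)}\). The upper and lower bounds agree up to constants, except on finitely many critical curves, where they differ by at most a squared logarithm. No estimator does better by more than a power of a logarithm. For equal moment orders,
\[
\alpha(q,q)=\min\Bigl\{\frac12,\ \frac{q-p}{q},\ \frac{q-(p-2)_+}{q+d}\Bigr\}.
\]
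This improves the exponent \((q-p)/(q+d)\) of Yang and Zhang and lowers their root-\(n\) threshold from \(d+2p\) to the optimal value \(\max\{2p,d+2(p-2)_+\}\). For unequal orders the two tails interact, and a counterexample shows that the earlier bound does not hold for arbitrary sample sizes.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian-smoothed Wasserstein distance; heavy tails; two-sample estimation; minimax rates; optimal transport.

\noindent\textbf{MSC 2020:} 49Q22; 62G20; 62C20; 60F25

\section{Introduction}
Optimal transport costs are hard to estimate in high dimension, because a sample cannot resolve a distribution at fine scales. Convolution with a Gaussian kernel suppresses those scales, and for light-tailed laws it restores the parametric rate. A heavy-tailed sample, however, spreads over a region much larger than the bandwidth, and the dimension enters the rate again. This paper determines how.

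Let \(\gamma_\sigma=N(0,\sigma^2I_d)\), \(\mu^\sigma=\mu*\gamma_\sigma\), and
\[
T_p^{(\sigma)}(\mu,\nu)=W_p(\mu^\sigma,\nu^\sigma)^p ,
\]
where \(p\ge1\) and \(\sigma>0\) are fixed. We observe independent samples \(X_1,\ldots,X_m\) from \(\mu\) and \(Y_1,\ldots,Y_n\) from \(\nu\), with empirical measures \(\mu_m,\nu_n\). The only assumption is that \(\mu\) has a moment of order \(q>p\) and \(\nu\) has a moment of order \(r>p\).

Without smoothing, one-sample rates under moment conditions are given in \citep{FG15}. Two-sample rates for the cost were obtained in \citep{CRLVP20,MNW24,HSM24} and extended to polynomial tails in \citep{SH25}. Applied to artificially noised data, the last result estimates the smoothed cost with any exponent below \(\min\{1/2,(p\wedge2)/d,(q-p)/q\}\) when \(q=r\). Minimax lower bounds for unsmoothed costs on compact sets appear in \citep{NWR22,MNW24,KW26}. For smoothed distances, the basic rate and limit theory is in \citep{GG20,GGNWP20,NGK21,GKNR24}, and \citep{CMP25} bounds the one-sample cost with any exponent below \(\min\{1/2,(q-p)/(q+d)\}\).

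The closest work is that of Yang and Zhang \citep{YZ26}. Their Theorem~3.1 states that the error of the plug-in estimator \(T_p^{(\sigma)}(\mu_m,\nu_n)\) is \(O_\PP\{\rho_{q,p,d}(m)+\rho_{r,p,d}(n)\}\), where
\[
\rho_{q,p,d}(N)=
\begin{cases}
N^{-(q-p)/(q+d)},& p<q<d+2p,\\
N^{-1/2}\log N,& q=d+2p,\\
N^{-1/2},& q>d+2p .
\end{cases}
\]
Their Theorem~3.4 states the same bound in mean for \(q,r\ge2p\). We obtain the optimal exponents, in mean, for all \(q,r>p\). We also find that their bound needs a correction when the moment orders and the sample sizes are both unequal (Proposition~\ref{prop:counter}). Our proofs do not use their results.

The first main result is an upper bound. Put \(\bar q=q\vee r\). Let \(d_*=d-1\) if \(p=1\) and \(d\ge2\), and \(d_*=d\) otherwise. Define
\[
\theta=\frac1q+\frac{p-1}{q\wedge r},\qquad
\beta=\frac1{\bar q}+\frac{p-1}{q\wedge r},
\]
so that \(p/\bar q\le\beta\le\theta<1\) and \(p/q\le\theta\). Set
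\begin{equation}\label{eq:alpha}
\alpha_1=1-\theta,\qquad
\alpha_2=\frac{\bar q}{\bar q+d},\qquad
\alpha_3=\frac{q(1-\beta)+2}{q+d_*},\qquad
\alpha(q,r)=\min\{\tfrac12,\alpha_1,\alpha_2,\alpha_3\}.
\end{equation}
Let \(\iota(q,r)+1\) be the number of entries of \((1/2,\ \alpha_1,\ \alpha_2\wedge\alpha_3)\) that equal \(\alpha(q,r)\). Thus \(\iota\le2\), and \(\iota=0\) outside finitely many curves in the \((q,r)\)-plane. With
\[
\omega_{q,r}(N)=N^{-\alpha(q,r)}(\log N)^{\iota(q,r)},
\]
Theorem~\ref{thm:upper} gives
\[
\E\bigl|T_p^{(\sigma)}(\mu_m,\nu_n)-T_p^{(\sigma)}(\mu,\nu)\bigr|
\le C\{\omega_{q,r}(m)+\omega_{r,q}(n)\}.
\]
For example, if \(p=2\), \(d=10\) and \(q=r=6\), the exponent is \(3/8\), compared with \(1/4\) in \citep{YZ26} and \(1/5\) from \citep{SH25}. The term \(\alpha_1\) comes from the most extreme observations. The terms \(\alpha_2\) and \(\alpha_3\) come from remote regions with about one observation per cell of side \(\sigma\), whose mass is transported over short and long distances, respectively.

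The second main result is that \eqref{eq:alpha} is optimal over moment balls, even for pairs whose smoothed distance is bounded away from zero. The worst-case error of the plug-in estimator is at least \(c\{m^{-\alpha(q,r)}+n^{-\alpha(r,q)}\}\) (Theorem~\ref{thm:plugin}). Up to logarithmic factors, the same is true of every estimator (Theorem~\ref{thm:minimax}).

Section~\ref{sec:bac} develops the entropy, decomposition and chaining estimates. The upper bound and its consequences are in Section~\ref{sec:main}, and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:ext} treats nonsmooth kernels and lists what remains open.

\section{Background}\label{sec:bac}
\subsection{Notation and dual preliminaries}
We write \(T=T_p^{(\sigma)}\), \(M_q(\mu)=\int(1+|x|^q)\,d\mu\), and \(\mu g=\int g\,d\mu\). The density of \(\gamma_\sigma\) is \(\varphi_\sigma\), and \(B_t\) is the closed centered ball of radius \(t\). Positive constants \(c,C\) depend only on \(p,q,r,d,\sigma\), and in Section~\ref{sec:lower} also on the moment bound \(K\). Nets are taken in the uniform norm.

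We use the following facts from \citep[Chapters 4 and 5]{Villani09}. For a continuous cost on a product of compact sets, the Kantorovich dual problem is solved by a conjugate pair, meaning that each potential is the cost transform of the other. For laws with finite \(p\)th moments, an optimal plan for \(W_p^p\) exists and has cyclically monotone support. If \(p=1\), it is concentrated on \(\{v(x)-v(y)=|x-y|\}\) for some \(1\)-Lipschitz \(v\). Finally, duality represents \(T\) as a supremum of linear functionals. Hence \(T\) is convex, and
\begin{equation}\label{eq:jensen}
\E T(\mu_m,\nu_n)\ge\E T(\mu_m,\nu)\ge T(\mu,\nu).
\end{equation}

For a ball \(\BB\subset\R^D\) of radius \(t\), let \(\cS(\BB,A)\) be the set of \((A/t)\)-Lipschitz functions \(g\) on \(\BB\) such that \(|g|\le A\) and \(g-A|\cdot|^2/t^2\) is concave. After rescaling and subtracting a quadratic, Bronshtein's entropy bound for bounded Lipschitz convex functions reads as follows; see \citep{Bronshtein76} or \citep[Corollary 2.7.10]{vdVW96}.

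\begin{lemma}[Bronshtein]\label{lem:bron}
For every integer \(j\ge0\), the class \(\cS(\BB,A)\) has an \(A4^{-j}\)-net with at most \(\exp(C_D2^{jD})\) elements.
\end{lemma}

This lemma was applied to transport potentials in \citep{CRLVP20,MNW24,HSM24}, using that Lipschitz bounds and upper Hessian bounds pass to infima. We need to track the sizes of the two supports separately. Say that a class \(\cG\) has \emph{profile \((\eps_j)_{j\ge0}\) in dimension \(D\)} if its members are bounded by \(C\eps_0\) and, for each \(j\), it has a \(C\eps_j\)-net of at most \(\exp(C2^{jD})\) Borel functions. All our profiles satisfy \(\eps_{j+1}\le\eps_j\le4\eps_{j+1}\).

Put \(\tilde c(x,y)=|x-y|^p-|y|^p\). Let \(\Phi_S\) be the class of functions
\[
\phi(x)=\min_{|y|\le S}\{\tilde c(x,y)-\psi(y)\},\qquad x\in\R^d,
\]
with \(\psi\) continuous and \(\phi(0)=0\). The normalization means that \(\max\psi=0\), so
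\begin{equation}\label{eq:sandwich}
\min_{|y|\le S}\tilde c(x,y)\le\phi(x)\le\max_{|y|\le S}\tilde c(x,y),
\qquad |\tilde c(x,y)|\le p|x|(|x|+|y|)^{p-1}.
\end{equation}

\begin{lemma}\label{lem:profile}
\begin{enumerate}[label=(\roman*)]
\item If \(0<V\le S\), then on \(B_{8V}\) the class \(\Phi_S\) has, in dimension \(d\), the profile
\[
\eps_j=\ind_{\{p>1\}}VS^{p-1}4^{-j}+\ind_{\{p<2\}}V^p2^{-pj}.
\]
\item If \(t\ge8S\), then \(\{\phi-|\cdot|^p:\phi\in\Phi_S\}\) has profile \(St^{p-1}4^{-j}\) in dimension \(d\) on \(\{t\le|x|\le2t\}\). If \(d\ge2\), it has the same profile in dimension \(d-1\) on \(\{|x|=t/2\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On \(B_{8V}\times B_S\) we have \(|\nabla_x\tilde c|\le CS^{p-1}\). If \(p\ge2\), we also have \(\|\nabla_x^2\tilde c\|\le CS^{p-2}\le CS^{p-1}/V\). Then \(\Phi_S\subset\cS(B_{8V},CVS^{p-1})\), and Lemma~\ref{lem:bron} applies.

If \(p<2\), put \(\delta=V2^{-j}\) and replace \(|x-y|^p\) by \((|x-y|^2+\delta^2)^{p/2}\). This changes \(\phi\) by at most \(\delta^p\). The new cost has gradient bounded by \(CS^{p-1}\) and Hessian at most \(p\delta^{p-2}I\). The modified functions therefore lie in \(\cS(B_{8V},A)\) with \(A=C(VS^{p-1}+V^2\delta^{p-2})\), and
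\[
A4^{-j}+\delta^p\le C(VS^{p-1}4^{-j}+V^p2^{-pj}).
\]
For \(p=1\), the second summand dominates the first.

(ii) Let \(t/4\le|x|\le3t\) and \(|y|\le S\). The segment from \(x\) to \(x-y\) stays at distance of order \(t\) from the origin. By the mean value theorem, the \(x\)-derivatives of order \(l=0,1,2\) of \(|x-y|^p-|x|^p\) are bounded by \(CSt^{p-1-l}\). With \eqref{eq:sandwich}, this also gives \(|\phi(x)-|x|^p|\le CSt^{p-1}\). Cover the annulus by a bounded number of balls of radius \(t/4\) centered in it, apply Lemma~\ref{lem:bron} on each, and patch the nets together.

For the sphere, dilate by \(t/2\) a fixed finite family of smooth charts of the unit sphere, each defined on the closed unit ball of \(\R^{d-1}\). In these charts the derivatives of order at most two are bounded by \(CSt^{p-1}\), so Lemma~\ref{lem:bron} applies with \(D=d-1\).
\end{proof}

\subsection{A block decomposition}
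Following an idea of Staudt and Hundrieser \citep{SH25}, we cut an optimal population plan into bounded blocks. Our blocks have different radii in the two variables, and the sample enters by reweighting the plan. The reweighting is what preserves the benefit of smoothing.

Let \(\pi\) be optimal for \((\mu^\sigma,\nu^\sigma)\), let \(f\) be the density of \(\mu^\sigma\), and set
\[
\pi_i(dx,dy)=\frac{\varphi_\sigma(x-X_i)}{f(x)}\,\pi(dx,dy),\qquad
\widehat\pi=\frac1m\sum_{i=1}^m\pi_i,\qquad \xi=\widehat\pi-\pi .
\]
The \(\pi_i\) are i.i.d.\ random probability measures with mean \(\pi\), and the first marginal of \(\widehat\pi\) is \(\mu_m^\sigma\). With \(H(x,y)=\max\{1,|x|^q,|y|^r\}\), define for \(k\ge0\)
\[
E_k=\{2^{k-1}<H\le2^k\},\qquad R_k=2^{k/q},\qquad S_k=2^{k/r}.
\]
The sets \(E_k\subset B_{R_k}\times B_{S_k}\) partition \(\R^d\times\R^d\). By \eqref{eq:sandwich},
\begin{equation}\label{eq:young}
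|\tilde c(x,y)|\le CH(x,y)^\theta\le C(1+|x|^{q\theta}+|y|^{r\theta}).
\end{equation}

\begin{lemma}\label{lem:block}
With \(\phi^\sharp(x,y)=\phi(x)\),
\[
T(\mu_m,\nu)-T(\mu,\nu)\le\sum_{k\ge0}\Bigl\{C2^{k\theta}|\xi(E_k)|
+\sup_{\phi\in\Phi_{S_k}}\Bigl|\int_{E_k}\phi^\sharp\,d\xi\Bigr|\Bigr\}.
\]
If \(p=1\), the same holds with \(\phi^\sharp(x,y)=\phi(z)+|x-z|\), for any Borel choice of a point \(z=z(x,y)\) on the segment \([x,y]\).
\end{lemma}

\begin{proof}
Let \(P_k\) be the first marginal of \(\widehat\pi|_{E_k}\) and \(Q_k\) the second marginal of \(\pi|_{E_k}\). Then \(\sum P_k=\mu_m^\sigma\) and \(\sum Q_k=\nu^\sigma\). Scale down the heavier of \(P_k,Q_k\) until the masses agree, which discards mass \(|\xi(E_k)|\), and couple the resulting measures optimally for \(\tilde c\). Summed over \(k\), the discarded parts have equal mass on the two sides. By \eqref{eq:young}, any coupling of them costs at most \(C\sum_k2^{k\theta}|\xi(E_k)|\).

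On \(B_{R_k}\times B_{S_k}\) we have \(|\tilde c|\le C2^{k\theta}\). The \(k\)th problem thus has an optimal conjugate pair \((\phi,\psi)\), with \(\phi\in\Phi_{S_k}\), that is bounded by \(C2^{k\theta}\) on these balls. Its cost is at most \(P_k\phi+Q_k\psi+C2^{k\theta}|\xi(E_k)|\). Both choices of \(\phi^\sharp\) satisfy
\[
\phi(x)\le\phi^\sharp(x,y)\le\tilde c(x,y)-\psi(y)\qquad\text{on }E_k .
\]
For the second choice, this holds because \(\phi\) is \(1\)-Lipschitz, \(\phi(z)\le\tilde c(z,y)-\psi(y)\), and \(|x-z|+|z-y|=|x-y|\). Consequently
\[
P_k\phi+Q_k\psi\le\int_{E_k}\phi^\sharp\,d\widehat\pi+\int_{E_k}\psi\,d\pi
\le\int_{E_k}\tilde c\,d\pi+\int_{E_k}\phi^\sharp\,d\xi .
\]
Sum over \(k\) and add \(\int|y|^p\,d\nu^\sigma\) to return to the cost \(|x-y|^p\).
\end{proof}

\subsection{A chaining estimate stopped at the bandwidth}
If \(\pi(E)\le w\) and \(g\) is a fixed bounded function, then first and second moment bounds give
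\begin{equation}\label{eq:single}
\E\Bigl|\int_Eg\,d\xi\Bigr|\le2\|g\|_\infty\min\{w,\sqrt{w/m}\}.
\end{equation}
For a class of functions we chain down to the bandwidth. The remainder is controlled by an \(L_1\) bound on densities, of the kind used in \citep{GGNWP20,CMP25}.

\begin{lemma}\label{lem:chain}
Let \(\pi(E)\le w\), \(t\ge1\), and let \(\zeta:E\to\Omega\subset\R^d\) be Borel. Suppose that the image of \(\pi_1|_E\) under \(\zeta\) is almost surely bounded above by a deterministic measure \(\Lambda\) with \(\Lambda(\Omega)\le Ct^D\). If \(\cG\) has profile \((\eps_j)\) in dimension \(D\) on \(\Omega\), then
\[
\E\sup_{g\in\cG}\Bigl|\int_Eg\circ\zeta\,d\xi\Bigr|
\le C\sum_{0\le j\le\log_2t}\eps_j\min\bigl\{w,\sqrt{w2^{jD}/m}\bigr\}.
\]
\end{lemma}

\begin{proof}
If \(mw<1\), the trivial bound \(C\eps_0w\) is the term \(j=0\). Otherwise let \(J\ge0\) be the largest integer with \(2^J\le t\) and \(2^{JD}\le mw\). For \(j\le J\) the minimum equals its second entry.

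The images of \(\pi_i|_E\) have i.i.d.\ \(\Lambda\)-densities \(a_i\) with values in \([0,1]\). Thus \(\operatorname{Var}a_1\le\E a_1\) pointwise, and \(\int\E a_1\,d\Lambda\le w\). By the Cauchy--Schwarz inequality and the maximality of \(J\),
\begin{equation}\label{eq:tv}
\E\|\zeta_\#(\xi|_E)\|_{\rm TV}\le C\min\bigl\{w,\sqrt{wt^D/m}\bigr\}\le C\sqrt{w2^{JD}/m}.
\end{equation}

Given the sample, draw one point from each \(\pi_i\) independently. Unconditionally these points are i.i.d.\ with law \(\pi\), and their empirical measure \(\pi^\circ\) has conditional mean \(\widehat\pi\). Consider \(N\) functions \(g\), each bounded by \(\eps\). Jensen's inequality, symmetrization, and the sub-Gaussian maximal inequality give
\begin{equation}\label{eq:finite}
\E\max_g\Bigl|\int_Eg\,d\xi\Bigr|
\le C\eps\,\E\sqrt{\pi^\circ(E)\log(2N)/m}
\le C\eps\sqrt{w\log(2N)/m}.
\end{equation}
Write \(g=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(g-g_J)\), where \(g_j\) is a nearest element of the \(j\)th net. The term of index \(j\) is bounded by \(C\eps_j\) and ranges over at most \(\exp(C2^{jD})\) functions, so \eqref{eq:finite} applies to it. For the remainder, use \(|g-g_J|\le C\eps_J\) and \eqref{eq:tv}.
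\end{proof}

If \(\zeta(x,y)=x\) and \(\Omega\subset B_{8t}\), the hypothesis holds with \(D=d\) and \(\Lambda=\|\varphi_\sigma\|_\infty\,dx\). For \(p=1\), one dimension can be saved by projecting along transport rays. The Lipschitz estimate for their directions is classical; see \citep{CFM02}.

\begin{lemma}\label{lem:rays}
Let \(p=1\), \(d\ge2\), and \(E\subset\{t\le|x|\le2t,\ |y|\le t/8\}\). Let \(z(x,y)\) be the point at which \([x,y]\) meets \(\{|z|=t/2\}\). Then the image of \(\pi_1|_E\) under \(z\) is at most \(C\) times the surface measure of this sphere.
\end{lemma}

\begin{proof}
Since \(\pi_1\ll\pi\), we may take \(E\) to be the compact set of all pairs in the stated region with \(v(x)-v(y)=|x-y|\), where \(v\) is an optimal \(1\)-Lipschitz potential. Take two such pairs, with crossing points \(z,z'\) and directions \(e=(x-y)/|x-y|\) and \(e'\). Put \(a=t/4\). The points \(z\pm ae\) and \(z'\pm ae'\) lie on the respective segments, along which \(v\) has slope one. Hence
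\begin{align*}
4a&=\{v(z+ae)-v(z'-ae')\}+\{v(z'+ae')-v(z-ae)\}\\
&\le|a(e+e')+(z-z')|+|a(e+e')-(z-z')|
\le2\sqrt{a^2(4-|e-e'|^2)+|z-z'|^2}.
\end{align*}
So \(|e-e'|\le4|z-z'|/t\). In particular \(e\) is a function of \(z\), and \(\Psi(z,s)=z+se(z)\) is \(C\)-Lipschitz on \(z(E)\times[0,3t]\). If \(z(x,y)\) belongs to a Borel set \(G\subset z(E)\), then \(x\in\Psi(G\times[0,3t])\). By the area formula,
\[
\pi_1(E\cap\{z\in G\})\le\int_{\Psi(G\times[0,3t])}\varphi_\sigma(x-X_1)\,dx
\le C\int_G\int_\R\varphi_\sigma(z+se(z)-X_1)\,ds\,dz .
\]
The inner integral is at most \((2\pi\sigma^2)^{-(d-1)/2}\).
\end{proof}

\section{Main rate results under finite moments}\label{sec:main}
It remains to sum the preceding estimates over blocks and scales. A change of indices reduces every contribution to the same double series.

\begin{theorem}[Two-sample rate in expectation]\label{thm:upper}
Let \(p\ge1\), \(d\ge1\), \(\sigma>0\) and \(q,r>p\). There is \(C=C(p,q,r,d,\sigma)\) such that, for all laws with \(M_q(\mu)+M_r(\nu)<\infty\) and all \(m,n\ge2\),
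\[
\E\bigl|T_p^{(\sigma)}(\mu_m,\nu_n)-T_p^{(\sigma)}(\mu,\nu)\bigr|
\le C\{M_q(\mu)+M_r(\nu)\}\{\omega_{q,r}(m)+\omega_{r,q}(n)\}.
\]
\end{theorem}

\begin{proof}
Put \(M=M_q(\mu)+M_r(\nu)\ge2\). It suffices to prove
\begin{equation}\label{eq:one}
\E|T(\mu_m,\nu)-T(\mu,\nu)|\le CM\omega_{q,r}(m).
\end{equation}
Indeed, conditionally on \(\nu_n\), this bounds \(T(\mu_m,\nu_n)-T(\mu,\nu_n)\), and \(\E M_r(\nu_n)=M_r(\nu)\). With the marginals interchanged, it bounds \(T(\mu,\nu_n)-T(\mu,\nu)\).

By \eqref{eq:jensen}, the difference in \eqref{eq:one} has nonnegative mean. Its mean absolute value is therefore at most twice the mean of its positive part, and we only need the expectation of the series in Lemma~\ref{lem:block}. Markov's inequality gives \(\pi(E_k)\le w_k:=CM2^{-k}\). Set
\[
\chi(s)=\min\{1,\sqrt{2^s/m}\},\qquad \alpha_*=\alpha_2\wedge\alpha_3,\qquad
\Sigma=\sum_{i,l\ge0}2^{-\alpha_1i-\alpha_*l}\chi(i+l).
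\]
Then \(\min\{w_k,\sqrt{w_k2^{jD}/m}\}\le CM2^{-k}\chi(k+jD)\). We show that each contribution is at most \(CM\Sigma\).

For parameters \((b,a,q_0,D)\) with \(q_0\ge1\), and integers \(0\le j\le k/q_0\), put \(i=k-q_0j\) and \(l=(q_0+D)j\). Then
\begin{equation}\label{eq:index}
2^{bk-aj}\,2^{-k}\chi(k+jD)=2^{-(1-b)i}\;2^{-l\{q_0(1-b)+a\}/(q_0+D)}\,\chi(i+l).
\end{equation}
The map \((k,j)\mapsto(\lfloor i\rfloor,\lfloor l\rfloor)\) is injective, and rounding changes the right side by a bounded factor. We use two choices of parameters:
\begin{equation}\label{eq:choices}
(b,a,q_0,D)=(p/\bar q,\ p,\ \bar q,\ d)\qquad\text{and}\qquad(b,a,q_0,D)=(\beta,\ 2,\ q,\ d_*).
\end{equation}
The coefficient of \(l\) is \(\alpha_2\) for the first and \(\alpha_3\) for the second. In both cases \(1-b\ge\alpha_1\), so \eqref{eq:index} sums over \((k,j)\) to at most \(C\Sigma\).

\emph{Block masses.} By \eqref{eq:single},
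\begin{equation}\label{eq:masses}
\sum_k2^{k\theta}\E|\xi(E_k)|\le CM\sum_k2^{-\alpha_1k}\chi(k)\le CM\Sigma .
\end{equation}

\emph{Inner regions.} On \(E_k\cap\{|x|\le8S_k\}\) take \(\phi^\sharp=\phi(x)\). Here \(|x|\le8V_k\), where \(V_k=R_k\wedge S_k=2^{k/\bar q}\). Apply Lemma~\ref{lem:chain} with \(\zeta=x\), \(t=V_k\) and the profile of Lemma~\ref{lem:profile}(i). Only indices \(j\le k/\bar q\le k/q\) occur. The part \(V_k^p2^{-pj}\) of the profile gives the first choice in \eqref{eq:choices}. The part \(V_kS_k^{p-1}4^{-j}\le2^{\beta k-2j}\) is present only for \(p>1\), when \(d_*=d\), and it gives the second choice. The inner regions thus contribute at most \(CM\Sigma\).

\emph{Outer regions.} The rest of \(E_k\) is empty unless \(q<r\), in which case \(\beta<\theta\). It is the disjoint union of the sets \(E_k\cap\{t<|x|\le2t\}\) over \(t\in\{8S_k,16S_k,\ldots\}\) with \(t<R_k\). If \(d_*=d\), write on such a set
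\[
\phi^\sharp=\{\phi(x)-|x|^p\}+|x|^p .
\]
If \(d_*=d-1\), take \(z\) from Lemma~\ref{lem:rays} and write
\[
\phi^\sharp=\{\phi(z)-|z|\}+\{|z|+|x-z|\}.
\]
In either case the second summand does not depend on \(\phi\) and is bounded by \(Ct^p\). Since \(\sum_tt^p\le CR_k^p\le C2^{k\theta}\), it is handled as in \eqref{eq:masses}.

To the first summand apply Lemma~\ref{lem:chain} with \(D=d_*\), and with \(\zeta=x\) or \(\zeta=z\), respectively. By Lemma~\ref{lem:profile}(ii) the profile is \(S_kt^{p-1}4^{-j}\le2^{\beta k-2j}\). This gives the second choice in \eqref{eq:choices}. A given \(j\) occurs only when \(2^j\le t<R_k\), hence for at most \(1+k/q-j\le1+i\) values of \(t\). Because \(\beta<\theta\), we have \((1+i)2^{-(1-\beta)i}\le C2^{-\alpha_1i}\). The outer regions therefore also contribute at most \(CM\Sigma\).

\emph{Summation.} Let \(a_0=\alpha_1\wedge\alpha_*>0\) and \(\iota_0=\ind_{\{\alpha_1=\alpha_*\}}\). Grouping by \(s=i+l\) gives
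\[
\Sigma\le C\sum_{s\ge0}(1+s)^{\iota_0}2^{-a_0s}\chi(s).
\]
Split this sum at \(s=\log_2m\). It is \(O(m^{-a_0}\log^{\iota_0}m)\) if \(a_0<1/2\), \(O(m^{-1/2}\log^{\iota_0+1}m)\) if \(a_0=1/2\), and \(O(m^{-1/2})\) if \(a_0>1/2\). In all cases \(\Sigma\le C\omega_{q,r}(m)\), which proves \eqref{eq:one}.
\end{proof}

\begin{corollary}[Equal moment orders]\label{cor:equal}
Let \(q>p\), \(M_q(\mu)+M_q(\nu)<\infty\), and \(N=m\wedge n\ge2\). The mean error of the plug-in estimator is
\[
O\bigl(N^{-1/2}+N^{-(q-p)/q}+N^{-\{q-(p-2)_+\}/(q+d)}\bigr),
\]
except for at most two values of \(q\), where a factor \(\log^2N\) suffices. It is \(O(N^{-1/2})\) for \(q>\max\{2p,d+2(p-2)_+\}\), and it is \(o(\rho_{q,p,d}(N))\) for every \(p<q\le d+2p\).
\end{corollary}

\begin{proof}
For \(q=r\) we have \(\theta=\beta=p/q\) and \(\alpha_2\wedge\alpha_3=\{q-(p-2)_+\}/(q+d)\). The minimum defining \(\alpha\) is tied only at \(q=\max\{2p,d+2(p-2)_+\}\) and, if \(d>2(p\wedge2)\), at \(q=dp/\{d-(p\wedge2)\}\). For \(q<d+2p\), all three exponents exceed \((q-p)/(q+d)\). The value \(q=d+2p\) lies strictly above the root-\(N\) threshold.
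\end{proof}

\begin{corollary}\label{cor:distance}
In the setting of Theorem~\ref{thm:upper}, suppose that \(\Delta_\sigma=W_p(\mu^\sigma,\nu^\sigma)>0\). Then
\[
\E|W_p(\mu_m^\sigma,\nu_n^\sigma)-\Delta_\sigma|
\le C\Delta_\sigma^{1-p}\{M_q(\mu)+M_r(\nu)\}\{\omega_{q,r}(m)+\omega_{r,q}(n)\}.
\]
\end{corollary}

\begin{proof}
Use \(|a-b|\le b^{1-p}|a^p-b^p|\), valid for \(a\ge0\) and \(b>0\).
\end{proof}

Corollary~\ref{cor:equal}, applied with the order \(q\wedge r\), implies the bound of \citep[Theorem 3.1]{YZ26} whenever \(q=r\) or \(m\asymp n\). In general, however, the rate in \(m\) must depend on the tail of \(\nu\).

\begin{proposition}\label{prop:counter}
Let \(d=1\), \(p=2\), \(q=11/2\) and \(r=9/4\). There are fixed laws with \(M_q(\mu)+M_r(\nu)<\infty\), and a sequence \(n=n(m)\to\infty\), along which the plug-in error is not \(O_\PP\{\rho_{q,2,1}(m)+\rho_{r,2,1}(n)\}\).
\end{proposition}

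\begin{proof}
Let \(\mu\) and \(\nu\) have densities proportional to \((1+|x|)^{-7}\) and \((1+|y|)^{-7/2}\). Gaussian convolution preserves their tail asymptotics. The increasing map \(G\) from \(\mu^\sigma\) to \(\nu^\sigma\) is therefore odd, with \(G(x)\sim c_1x^{12/5}\) as \(x\to\infty\). The optimal potential \(\phi(x)=x^2-2\int_0^xG\) and its convolution \(h=\phi*\gamma_\sigma\) are both asymptotic to \(-c_2|x|^{17/5}\). Thus \(h\) is bounded above and \(\PP\{h(X_1)<-t\}\sim c_3t^{-30/17}\). By the stable limit theorem, \(m^{13/30}(\mu_m-\mu)h\) converges to a nondegenerate stable law with mean zero. Duality gives
\[
T(\mu_m,\nu)-T(\mu,\nu)\ge(\mu_m-\mu)h,
\]
so the left side exceeds \(cm^{-13/30}\) with probability bounded away from zero. Choose \(n(m)\) so large that \(\rho_{r,2,1}(n)\le1/m\) and \(\PP\{|T(\mu_m,\nu_n)-T(\mu_m,\nu)|>1/m\}\le1/m\). Since \(\rho_{q,2,1}(m)=m^{-1/2}\), the claim follows.
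\end{proof}

The discrepancy comes from \citep[Lemma 2.2]{YZ26}, which asserts that optimal potentials grow at most like \(|x|^p\). The potential above grows faster. Lemma~\ref{lem:block} avoids any such global envelope.

\section{Lower bounds at separated alternatives}\label{sec:lower}
Fix \(K>1\), put \(\eps_0=\min\{1,K-1\}/8\), and let
\[
\cM=\{(\mu,\nu):M_q(\mu)\le K,\ M_r(\nu)\le K,\ W_p(\mu^\sigma,\nu^\sigma)\ge\eps_0/4\}.
\]
Our hard pairs consist of an atom near the origin and a remote cloud of small mass. Atoms are used in a similar way to enforce separation in \citep{KW26}. The difficulty here is that smoothing may erase all fine structure of the cloud of \(\nu\), so the problem does not reduce to a discrete one.

\subsection{Remote clouds and their excess cost}
Let \(w>0\) be sufficiently small. We use two configurations:
\[
\begin{array}{llll}
\text{(I)}& R=S=\eps_0w^{-1/\bar q},& D=d,&\kappa=p/d;\\[0.3em]
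\text{(II)}& R=\eps_0w^{-1/q},\quad S=2\eps_0w^{-1/r},& D=d_*,&\kappa=2/d_* .
\end{array}
\]
Put \(U=R\vee S\), \(V=R\wedge S\) and \(A=VU^{p-1}=RSU^{p-2}\). In both cases \(A\le RU^{p-1}\le Cw^{-\theta}\). In (II) we have moreover \(RU^{p-1}\asymp w^{-\theta}\) and \(U\ge2V\).

Let \(\BB_j\) be the closed ball with center \(e_1\) and radius \(j\eta\), where \(\eta\le1/20\) is fixed in Lemma~\ref{lem:decouple}. Put \(\Omega=\BB_1\) if \(D=d\), and \(\Omega=\BB_1\cap\{u_1=1\}\) if \(D=d-1\). Let \(\lambda_0\) be uniform on \(\Omega\). In (I) let \(\tau=\lambda_0\). In (II) let \(\tau\) be a fixed law whose density is in \(C^2(\R^d)\) and is supported in \(\BB_1\). Writing \(\lambda^R\) for the image of \(\lambda\) under \(u\mapsto Ru\), define for laws \(\lambda\) on \(\BB_1\)
\[
\mu_{w',\lambda}=(1-w')\delta_0+w'\lambda^R,\qquad
\nu_*=(1-w)\delta_{\eps_0e_1}+w\tau^S .
\]
Let \(\gamma'\) be \(\gamma_\sigma\) conditioned on \(B_{\eta V}\), and let \(T'\) be the cost smoothed by \(\gamma'\). Set
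\[
F(\lambda)=A^{-1}T'(\lambda^R,\tau^S).
\]
In (II), for \(u,v\in\BB_3\), the first coordinate of \(z=Ru-Sv\) has constant sign, and
\begin{equation}\label{eq:apart}
U/4\le|z_1|\le|z|\le2U .
\end{equation}

\begin{lemma}[Decoupling]\label{lem:decouple}
There is \(\eta=\eta(p)>0\) such that, for all small \(w\), all \(w'\in[0,1]\), and all laws \(\lambda\) on \(\BB_1\),
\[
|T(\mu_{w',\lambda},\nu_*)-(1-w)\eps_0^p-wAF(\lambda)|\le C|w'-w|w^{-\theta}+Ce^{-V}.
\]
Moreover, \((\mu_{w,\lambda},\nu_*)\in\cM\).
\end{lemma}

\begin{proof}
We have \(W_p(\gamma_\sigma,\gamma')\le Ce^{-cV^2}\) and \(U\le V^C\). By the triangle inequality, replacing \(T\) by \(T'\) causes an error of at most \(CU^{p-1}e^{-cV^2}\le Ce^{-V}\). The laws smoothed by \(\gamma'\) live on \(B_{2R}\) and \(B_{2S}\). By \eqref{eq:sandwich}, their first potentials can be taken bounded by \(CRU^{p-1}\). Replacing \(w'\) by \(w\) thus changes \(T'\) by at most \(C|w'-w|w^{-\theta}\).

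Now let \(w'=w\). Each smoothed law has an inner part of mass \(1-w\) in \(B_{2\eta V}\), and an outer part of mass \(w\) in \(R\BB_2\) or \(S\BB_2\). The cost
\[
\bar c(x,y)=|x-y|^p-|x|^p-|y|^p
\]
has the same optimal plans as \(|x-y|^p\), and \(|\bar c(x,y)|\le C_p(|x|\wedge|y|)(|x|\vee|y|)^{p-1}\). Hence \(|\bar c|\le C_p\eta A\) if at least one of the points is inner. Suppose both are outer, with \(|x|\ge|y|\), say. Their directions differ by at most \(1/2\), so \(|x-y|\le|x|-|y|/2\), and
\[
\bar c(x,y)\le-|y||x|^{p-1}/2\le-2^{-p-1}A .
\]
If an optimal plan matched an outer \(x\) with an inner \(y'\), then by mass balance it would also match an inner \(x'\) with an outer \(y\). For small \(\eta\), exchanging the partners would lower the cost, contrary to cyclical monotonicity. So the two parts are transported separately. The inner parts are translates by \(\eps_0e_1\), which gives \(T'(\mu_{w,\lambda},\nu_*)=(1-w)\eps_0^p+wAF(\lambda)\).

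This proves the estimate, and since \(F\ge0\) it also gives the separation for small \(w\). Both moments are at most \(1+5\eps_0\le K\).
\end{proof}

The next lemma shows that a measure with few atoms pays an excess cost. Bounds on the distance between plans in terms of an optimality gap are known; see, for example, \citep{LN21,Ruan26}. The argument below averages second differences of a potential and needs no regularity of the optimal map.

\begin{lemma}[Excess cost]\label{lem:excess}
Suppose \(\kappa<1/2\). There are a constant \(c_0>0\) and, for each small \(w\), a function \(h\) with \(\|h\|_\infty\le Cw^{-\theta}/A\), such that
\[
\cE(\lambda)=F(\lambda)-F(\lambda_0)-(\lambda-\lambda_0)h
\]
is convex and nonnegative on laws on \(\Omega\), and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If \(\lambda\) is supported on at most \(N\) points and \(1\le N\le c_0R^D\), then \(\cE(\lambda)\ge cN^{-\kappa}\).
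\item If \(\widehat\lambda_N\) is the empirical measure of \(N\ge1\) draws from \(\lambda_0\), then \(\E\cE(\widehat\lambda_N)\le CN^{-\kappa}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity is inherited from \(T'\). A ball of radius \(t\) has \(\lambda_0\)-mass at most \(Ct^D\). Hence, if \(\lambda\) is supported on at most \(N\) points,
\begin{equation}\label{eq:quant}
W_1(\lambda,\lambda_0)\ge cN^{-1/D}.
\end{equation}

In (I), take \(h=0\), so that \(\cE=F\). Then
\[
W_1(\lambda,\lambda_0)-C/R\le F(\lambda)^{1/p}\le W_p(\lambda,\lambda_0).
\]
Part (a) follows from \eqref{eq:quant} if \(c_0\) is small. Part (b) follows from \citep[Theorem 1]{FG15}, which gives \(\E W_p(\widehat\lambda_N,\lambda_0)^p\le CN^{-p/d}\) for compact support and \(d>2p\).

Consider (II), and put \(\ell(u,v)=\bar c(Ru,Sv)/A\) on \(\BB_3\times\BB_3\) and \(g(z)=|z|^p\). If \(\delta=S/R\le1/2\), then
\[
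\ell(u,v)=-\int_0^1v\cdot\nabla g(u-s\delta v)\,ds-\delta^{p-1}|v|^p,\qquad|u-s\delta v|\ge1/4 .
\]
The case \(R/S\le1/2\) is symmetric. So \(\ell\) is bounded in \(C^2\), uniformly in \(w\). Furthermore, \(\nabla_u\nabla_v\ell=-U^{2-p}\nabla^2g(Ru-Sv)\), and
\[
a^\top\nabla^2g(z)a=p|z|^{p-2}\{|a|^2+(p-2)(a\cdot z)^2/|z|^2\}.
\]
By \eqref{eq:apart}, this is at least \(cU^{p-2}|a|^2\) for all \(a\) if \(p>1\), and for \(a\perp e_1\) if \(p=1\). In the latter case \(D=d-1\), since \(\kappa<1/2\). Integration along segments in \(\Omega\) gives
\begin{equation}\label{eq:twist}
|\nabla_v\ell(u,v)-\nabla_v\ell(u',v)|\ge c|u-u'|,\qquad u,u'\in\Omega,\ v\in\BB_3 .
\end{equation}

Let \(Z\sim\gamma'\). Write \(\tilde\lambda\) for the convolution of \(\lambda\) with the law of \(Z/R\), and \(\tilde\tau\) for that of \(\tau\) with the law of \(Z/S\). Both live on \(\BB_2\). Let \((\phi,\psi)\) be an optimal \(\ell\)-conjugate pair on \(\BB_3\times\BB_3\) for \((\tilde\lambda_0,\tilde\tau)\), normalized to be bounded by \(C\). Define
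\[
h(u)=\E\{\phi(u+Z/R)+A^{-1}|Ru+Z|^p\},\qquad\Gamma(u,v)=\ell(u,v)-\phi(u)-\psi(v)\ge0 .
\]
Then \(\|h\|_\infty\le C(1+R^p/A)\le Cw^{-\theta}/A\), and \(\cE(\lambda)\) is the minimal \(\Gamma\)-cost of a coupling of \(\tilde\lambda\) and \(\tilde\tau\). In particular, \(\cE\ge0\).

To prove (a), glue the optimal plans for \(\lambda_0\) and \(\lambda\) along their common marginal. This gives \(Y\sim\tilde\tau\), \(X=X_0+Z/R\) and \(X'=X_0'+Z'/R\), with \(X_0\sim\lambda_0\), \(X_0'\sim\lambda\) and \(Z,Z'\sim\gamma'\), such that \(\Gamma(X,Y)=0\) almost surely and \(\E\Gamma(X',Y)=\cE(\lambda)\). For a fixed vector \(e\) with \(|e|\le\eta\), feasibility gives
\begin{align*}
\psi(Y+e)-\psi(Y)&\le\ell(X,Y+e)-\ell(X,Y),\\
\psi(Y-e)-\psi(Y)&\le\ell(X',Y-e)-\ell(X',Y)+\Gamma(X',Y).
\end{align*}
Let \(\Theta=\nabla_v\ell(X,Y)-\nabla_v\ell(X',Y)\). Add the two inequalities, expand \(\ell\), and do the same with \(-e\). The result is
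\[
|e\cdot\Theta|\le\Gamma(X',Y)+C|e|^2-\{\psi(Y+e)+\psi(Y-e)-2\psi(Y)\}.
\]
In the expectation of the last term, move the second difference onto the density of \(\tilde\tau\), extending \(\psi\) by zero. The Hessian of that density has \(L_1\)-norm at most \(C\), so this expectation is \(O(|e|^2)\). Summing over \(e=te_1,\ldots,te_d\) yields
\[
t\,\E|\Theta|\le d\,\cE(\lambda)+Ct^2,\qquad0<t\le\eta .
\]
By \eqref{eq:twist} and \eqref{eq:quant}, \(\E|\Theta|\ge c\E|X_0-X_0'|-C/R\ge cN^{-1/D}\) if \(c_0\) is small. Taking \(t\) to be a small multiple of \(N^{-1/D}\) proves (a).

To prove (b), let \(\phi_\lambda\) be the normalized conjugate potential for \((\tilde\lambda,\tilde\tau)\). Then \(\cE(\lambda)\le(\tilde\lambda-\tilde\lambda_0)(\phi_\lambda-\phi)\). Since \(\ell\) is bounded in \(C^2\), the functions \(u\mapsto\E\phi_\lambda(u+Z/R)\) and \(u\mapsto\E\phi(u+Z/R)\) belong to \(\cS(\Omega,C)\). Chain as in Lemma~\ref{lem:chain}, with the nets of Lemma~\ref{lem:bron} and the trivial bound on the remainder. This gives
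\[
\E\cE(\widehat\lambda_N)\le C4^{-J}+C\sum_{j=0}^J4^{-j}\sqrt{2^{jD}/N}.
\]
As \(D>4\), the choice \(2^{JD}\asymp N\) proves (b).
\end{proof}

\subsection{Minimax and plug-in lower bounds}
We use the method of two priors \citep[Section 2.7.4]{Tsybakov09}. Suppose that a functional is at most \(a\) under one prior and at least \(a+2s\) under another, each with probability at least \(1-\delta\). If the two marginal laws of the data are within total variation distance \(\delta'\), then every estimator has maximal mean error at least \(s(1-\delta'-2\delta)/2\). Our priors match moments, as in \citep{WY16} and, for Wasserstein distances, \citep{NWR22}.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let \(p,d\ge1\), \(\sigma>0\), \(q,r>p\) and \(K>1\). For all \(m,n\ge2\),
\[
\inf_{\widehat T}\sup_{(\mu,\nu)\in\cM}\E|\widehat T-T_p^{(\sigma)}(\mu,\nu)|
\ge c\Bigl\{\frac{m^{-\alpha(q,r)}}{(\log m)^{C}}+\frac{n^{-\alpha(r,q)}}{(\log n)^{C}}\Bigr\},
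\]
where the infimum runs over all estimators based on the two samples. If \(\alpha(q,r)=\min\{1/2,\alpha_1\}\), the logarithm in the first term can be omitted. The symmetric statement holds for the second term.
\end{theorem}

\begin{proof}
By symmetry it suffices to obtain the first term. In each construction \(\nu\) is fixed, so the second sample carries no information. Write \(\alpha=\alpha(q,r)\) and \(\alpha_0=\min\{1/2,\alpha_1\}\).

\emph{Step 1: the bound \(m^{-1/2}\).} Let \(\nu=\delta_{\eps_0e_1}\) and \(G(a)=T((1-a)\delta_0+a\nu,\nu)\). The function \(G\) is convex and \(G(1)=0\). Comparing means gives \(G(a)\ge(1-a)^p\eps_0^p\). Hence \(G(1/2)-G(1/2+\delta)\ge2\delta G(1/2)\ge c\delta\). Take \(\delta=1/(8\sqrt m)\). Both pairs lie in \(\cM\), and by Pinsker's inequality the laws of the samples are within total variation distance \(1/4\). This gives the bound \(cm^{-1/2}\) for every \(m\). We may therefore assume from now on that \(m\) is large.

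\emph{Step 2: the bound \(m^{-\alpha_1}\).} Use (II) with \(w=1/(4m)\), and compare \(\lambda=\delta_{e_1}\) with \(\lambda=\delta_{(1+\eta)e_1}\). The laws of the samples are within total variation distance \(mw=1/4\). By \eqref{eq:apart}, translating the first cloud by \(\eta Re_1\) changes the cost of every coupling of the smoothed clouds by at least \(cRU^{p-1}\), always in the same direction. By Lemma~\ref{lem:decouple}, the two values of \(T\) differ by at least \(cw^{1-\theta}-Ce^{-V}\ge cm^{-\alpha_1}\). This settles the case \(\alpha=\alpha_0\).

\emph{Step 3: choice of scale.} Suppose \(\alpha<\alpha_0\). Use (I) if \(\alpha=\alpha_2\), and (II) otherwise. Then \(R=\eps_0w^{-1/q_0}\) and \(A\asymp w^{-b}\), where \((q_0,b)\) is \((\bar q,p/\bar q)\) or \((q,\beta)\), respectively, and
\[
\alpha=\frac{q_0(1-b)+D\kappa}{q_0+D}.
\]
Since \(1-b\ge\alpha_1>\alpha\), we have \(\kappa<\alpha<1/2\), and Lemma~\ref{lem:excess} applies. Given \(\bar m\in[m,m(\log m)^C]\), define \(w\) by \(\bar mw=c_0R^D\). Then \(w\asymp\bar m^{-q_0/(q_0+D)}\), so \(mw\to\infty\) and \(V\ge m^c\). Moreover,
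\begin{equation}\label{eq:scale}
wA(\bar mw)^{-\kappa}\asymp\bar m^{-\alpha},\qquad
w^{-\theta}\sqrt{w/m}\le m^{-\alpha_0}=o(\bar m^{-\alpha}).
\end{equation}
The inequality holds because its left side is monotone in \(w\) and \(1/m\le w\le1\). For the rest of this proof take
\[
L=\lceil\log m\rceil,\quad P=L^{2/(1-2\kappa)},\quad\bar m=8PL^2m,\quad
N_0=4mw,\quad N_1=PL^2N_0=\bar mw/2 .
\]

\emph{Step 4: the priors.} Take the nodes \(x_0=0\), \(x_1=1\), and \(x_{j+1}=Pj^2\) for \(1\le j\le L\). The divided-difference weights \(b_i=\prod_{l\ne i}(x_i-x_l)^{-1}\) alternate in sign and annihilate polynomials of degree at most \(L\). Normalize \(|b_i|\) on the even indices and on the odd indices. This gives probability vectors \(a^{(0)}\) and \(a^{(1)}\) on the nodes, with equal moments up to order \(L\). The common normalizing constant is at least \(|b_0|\), and
\[
\frac{|b_{j+1}|}{|b_0|}=\frac1{Pj^2-1}\prod_{\substack{1\le l\le L\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
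=\frac1{Pj^2-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{Pj^2}.
\]
So both vectors satisfy \(a_i\le4/x_i\) for \(i\ge2\).

Put \(s_i=x_i/N_1\le1/N_0\). For \(a\in\{a^{(0)},a^{(1)}\}\), take independent variables \(J_i\sim\operatorname{Poisson}(a_i/s_i)\) and \(u_{il}\sim\lambda_0\), and set
\[
\Xi=a_0\lambda_0+\sum_{i\ge1}s_i\sum_{l=1}^{J_i}\delta_{u_{il}},\qquad\lambda=\Xi/\Xi(\Omega).
\]
If \(\Xi=0\), put \(\lambda=\lambda_0\). The two priors are the laws of \((\mu_{w,\lambda},\nu_*)\). For bounded \(g\), the variable \(\Xi g\) has mean \(\lambda_0g\) and variance at most \(\|g\|_\infty^2/N_0\). Under both priors, therefore, \(\Xi(\Omega)\to_\PP1\) and, by \eqref{eq:scale},
\begin{equation}\label{eq:linear}
wA(\lambda-\lambda_0)h=O_\PP(w^{1-\theta}N_0^{-1/2})=o_\PP(\bar m^{-\alpha}).
\end{equation}

\emph{Step 5: the costs are separated.} Under \(a^{(1)}\), the measure \(\Xi\) has no diffuse part, and its number of atoms is Poisson with mean at most \(N_1\). With probability tending to one, this number lies between \(1\) and \(2N_1=c_0R^D\). Lemma~\ref{lem:excess}(a) then gives \(\cE(\lambda)\ge cN_1^{-\kappa}\).

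Under \(a^{(0)}\), the node \(x_1\) has weight zero. Condition on the \(J_i\), and use convexity, \(\cE(\lambda_0)=0\), and Lemma~\ref{lem:excess}(b). With Jensen's inequality, this gives
\begin{align*}
\E\bigl[\cE(\lambda);\ \Xi(\Omega)\ge\tfrac12\bigr]
&\le C\sum_{i\ge2}s_i\E J_i^{1-\kappa}\le C\sum_{i\ge2}s_i^\kappa a_i^{1-\kappa}\\
&\le CN_1^{-\kappa}\sum_{i\ge2}x_i^{2\kappa-1}
\le CN_1^{-\kappa}LP^{2\kappa-1}=CN_1^{-\kappa}/L .
\end{align*}
Combine these estimates with Lemma~\ref{lem:decouple}, \eqref{eq:scale} and \eqref{eq:linear}. The difference \(T(\mu_{w,\lambda},\nu_*)-T(\mu_{w,\lambda_0},\nu_*)\) is \(o_\PP(\bar m^{-\alpha})\) under \(a^{(0)}\). Under \(a^{(1)}\), it is at least \(c\bar m^{-\alpha}\) with probability tending to one.

\emph{Step 6: the samples are indistinguishable.} Given \(\Xi\), let \(\cN\) be a Poisson process with intensity \(N_0\Xi\). By the marking theorem, unconditionally \(\cN=\sum_{k\ge1}k\cN_k\), where the \(\cN_k\) are independent Poisson processes with intensities \(v_k\lambda_0\), and
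\[
v_k=N_0\sum_{i\ge0}a_ie^{-N_0s_i}\frac{(N_0s_i)^{k-1}}{k!}\qquad(0^0=1).
\]
Expand the exponential, and use \(N_0s_i\le1\) and the matching moments. The total variation distance between the two laws of \(\cN\) is at most
\[
\sum_{k\ge1}|v_k^{(0)}-v_k^{(1)}|\le2N_0\sum_{k+l>L+1}\frac1{k!\,l!}\le8m\sum_{j>L+1}\frac{2^j}{j!}\longrightarrow0 .
\]
Mark each of \(m\) positions independently with probability \(w\). Fill the marked positions with points of \(\cN\), counted with multiplicity, taken in random order and multiplied by \(R\). Put zero in the other positions. Given \(\Xi\), the result can be coupled to equal an i.i.d.\ sample from \(\mu_{w,\lambda}\), unless \(\cN\) has too few points. This failure has probability tending to zero, because \(N_0=4mw\to\infty\) and \(\Xi(\Omega)\to_\PP1\). The two marginal laws of the sample are thus within total variation distance \(o(1)\). The minimax risk is at least \(c\bar m^{-\alpha}\ge cm^{-\alpha}(\log m)^{-C}\).
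\end{proof}

For the plug-in estimator no logarithm is lost.

\begin{theorem}[Sharpness of the plug-in rate]\label{thm:plugin}
Under the assumptions of Theorem~\ref{thm:minimax},
\[
\sup_{(\mu,\nu)\in\cM}\E\bigl|T_p^{(\sigma)}(\mu_m,\nu_n)-T_p^{(\sigma)}(\mu,\nu)\bigr|
\ge c\{m^{-\alpha(q,r)}+n^{-\alpha(r,q)}\}.
\]
In particular, the right side is the exact order whenever \(\iota(q,r)=\iota(r,q)=0\).
\end{theorem}

\begin{proof}
By symmetry and Theorem~\ref{thm:minimax}, it suffices to treat the first term, for large \(m\) and \(\alpha<\alpha_0\). Use Step~3 above with \(\bar m=2m\), and take \((\mu,\nu)=(\mu_{w,\lambda_0},\nu_*)\). Then \(\mu_m=\mu_{N/m,\widehat\lambda_N}\), where \(N\sim\operatorname{Bin}(m,w)\) and \(\widehat\lambda_0=\lambda_0\). We have \(\E|N/m-w|\le\sqrt{w/m}\) and \(\E(\widehat\lambda_N-\lambda_0)h=0\). By \eqref{eq:jensen} and Lemma~\ref{lem:decouple},
\[
\E T(\mu_m,\nu_n)-T(\mu,\nu)\ge wA\,\E\cE(\widehat\lambda_N)-Cw^{-\theta}\sqrt{w/m}-Ce^{-V}.
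\]
With probability tending to one, \(1\le N\le2mw=c_0R^D\). Lemma~\ref{lem:excess}(a) and \eqref{eq:scale} show that the right side is at least \(cm^{-\alpha}\).
\end{proof}

The exponents in Corollary~\ref{cor:distance} are also optimal. The smoothed distance is bounded on \(\cM\), so an estimator of it can be truncated and raised to the power \(p\). This estimates the cost with at most a constant multiple of the error, and Theorem~\ref{thm:minimax} applies.

\section{Extensions and limitations}\label{sec:ext}
The proof of the upper bound never differentiates the kernel. The derivatives of order greater than \(d/2\) assumed in \citep[Proposition 5.1]{YZ26} can therefore be replaced by boundedness and a moment condition.

\begin{proposition}[Bounded kernels]\label{prop:kernel}
Theorem~\ref{thm:upper} and its corollaries remain true, with constants depending on the kernel, if \(\gamma_\sigma\) is replaced by a law with a bounded density and a finite moment of order \(q\vee r\). When \(p=1\) and \(d\ge2\), assume also that the integrals of the density along lines are uniformly bounded.
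\end{proposition}

\begin{proof}
By Fubini's theorem, the kernel centered at \(X_i\) almost surely gives no mass to \(\{f=0\}\). Hence the \(\pi_i\) are still probability measures with mean \(\pi\). The kernel was used in three other places. Its moments gave \(\pi(E_k)\le CM2^{-k}\), its supremum gave the measure \(\Lambda\) in Lemma~\ref{lem:chain}, and its line integrals entered Lemma~\ref{lem:rays}.
\end{proof}

Two logarithmic gaps remain. On the curves where \(\iota>0\), we have not identified the exact power of the logarithm in the plug-in risk. When \(\alpha_2\wedge\alpha_3<\min\{1/2,\alpha_1\}\), our bounds do not exclude a logarithmic gain by another estimator. The lower bounds are worst-case statements whose hard pairs vary with the sample size, and a given pair may admit a faster rate. We have not treated vanishing bandwidths or limit distributions.

\section{Conclusion}
Under polynomial moment bounds, the exponents \(\alpha(q,r)\) and \(\alpha(r,q)\) govern both the plug-in risk and the minimax risk for the Gaussian-smoothed Wasserstein cost. With a common moment order, the uniform root-\(n\) rate holds above \(\max\{2p,d+2(p-2)_+\}\) and fails for every estimator below it. With different orders, the error caused by each sample can depend on the tails of both laws.

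\section*{Data availability statement}
This work is purely mathematical and uses no data.

\end{document}
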